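# Beyond Normalized GD in the Quasi-Convex Regime: Stationary Points Have Randomized Oracle Complexity $\varepsilon^{-8/5\pm o(1)}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Normalized gradient descent (Normalized GD) needs only convex sublevel sets, which makes quasi-convex functions its natural domain. We determine how much quasi-convexity helps a first-order method with exact function values and gradients, in unrestricted dimension. Let $f$ be $L$-smooth with initial gap at most $\Delta_0$, and put $\kappa=L\Delta_0/\varepsilon^2$. Finding a point with $\|\nabla f\|\le\varepsilon$ is known to take $\tilde\Theta(\kappa^{1/2})$ queries for convex $f$ and $\Theta(\kappa)$ for general $f$. We prove that for quasi-convex $f$ the randomized complexity is $\kappa^{4/5\pm o(1)}$. The upper bound comes from a recursive method that follows a randomly chosen cut produced by Normalized GD. The lower bound holds for all randomized algorithms. The same exponent holds with $\kappa=LR_0/\varepsilon$ when a minimizer lies within distance $R_0$. It also holds with $\kappa=L/\mu$ for halving the gap of a quasi-convex function that satisfies the Polyak–Łojasiewicz inequality with constant $\mu$.

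## 1 Introduction

Normalized methods move along the direction of the gradient and ignore its length. Their classical analysis (Nesterov, 1984; Hazan et al., 2015) rests on one fact: the gradient at $x$ separates $x$ from all better points. This holds for every quasi-convex function.

Chezhegov and Gorbunov (2026) develop this analysis for smooth convex problems with momentum and noise. Their iteration counts are unaccelerated, and they show that this is unavoidable for constant-step Normalized GD. They also recall that the basic deterministic guarantee survives under quasi-convexity, and they ask whether the inefficiency they find is intrinsic to normalization.

This suggests a question about the function class rather than the method. On convex functions, Normalized GD loses to algorithms that exploit convexity. Can it be beaten when convex sublevel sets are all that is available?

A quasi-convex function may have plateaus, so we measure accuracy by the gradient norm. We return to function values when the Polyak–Łojasiewicz (PL) inequality excludes plateaus. Gradient descent finds an $\varepsilon$-stationary point in $\mathcal O(L\Delta_0/\varepsilon^2)$ steps. Normalized GD followed by gradient descent needs $\mathcal O(LR_0/\varepsilon)$ steps. Convexity improves both bounds to their square roots. To our knowledge, for quasi-convex functions no polynomial improvement of these upper bounds was known, and no lower bound beyond the convex one.

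**Our contribution.** We show that the answer lies strictly between the convex and non-convex rates, and we find its exponent. Theorem 1 gives a randomized method that uses $\kappa^{4/5+o(1)}$ exact first-order queries in expectation. Theorem 2 shows that every randomized method needs $\kappa^{4/5}/\mathrm{polylog}\,\kappa$ queries in high dimension. Corollary 1 and Theorem 3 give the same exponent under the PL inequality. See Table 1.

## 2 Preliminaries

**Notation.** The norm $\|\cdot\|$ is Euclidean, $a_+=\max\{a,0\}$, and $f^*=\inf f>-\infty$. The letter $C$ denotes absolute constants, and $\partial$ is the Clarke subdifferential.

**Problem Setup.** An algorithm is given a starting point $x_0$ and the problem parameters. A query at $x\in\mathbb R^d$ returns $f(x)$ and $\nabla f(x)$ exactly. The output counts as a query. A point is *$\varepsilon$-stationary* if $\|\nabla f(x)\|\le\varepsilon$.

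**Assumptions.** The first two assumptions are used throughout.

**Assumption 1.** *The function $f:\mathbb R^d\to\mathbb R$ is quasi-convex: all its sublevel sets are convex.*

**Assumption 2.** *The gradient $\nabla f$ is $L$-Lipschitz.*

Together they imply

$$f(w)\le f(x)\ \Longrightarrow\ \langle\nabla f(x),w-x\rangle\le0. \tag{1}$$

The third is needed only for statements about function values.

**Assumption 3 (PL).** *For all $x$, $\|\nabla f(x)\|^2\ge2\mu(f(x)-f^*)$.*

## 3 Related Works

**Normalized methods and quasi-convexity.** Nesterov (1984), Kiwiel (2001) and Hazan et al. (2015) analyze normalized methods for quasi-convex objectives. In the smooth case, $K$ steps give a gap of $\mathcal O(LR_0^2/K)$. The lower bounds of Chezhegov and Gorbunov (2026) concern specific normalized methods on convex functions. Scheinberg and Xiong (2026) study optimization through comparisons and normal directions. Richtárik and Mahran (2026) obtain acceleration from comparisons when the objective is convex.

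**Stationary points and the PL inequality.** Carmon et al. (2020) prove the lower bound $\Omega(L\Delta_0/\varepsilon^2)$ for general smooth functions. Carmon et al. (2021) establish the convex rate $\tilde\Theta(\sqrt{L\Delta_0}/\varepsilon)$. The exponent $8/5$ also appears in the latter paper, for the different class of non-convex functions with Lipschitz derivatives of higher orders. Under the PL inequality alone, acceleration is impossible (Yue et al., 2023); see also Masiha et al. (2026). Quasar-convex functions admit acceleration (Hinder et al., 2020), but that condition is a quantitative inequality that quasi-convexity does not imply.

**Tools we borrow.** Our inner loop averages quadratic lower bounds and uses a line search, as in Drusvyatskiy et al. (2018), Nesterov et al. (2021) and Hinder et al. (2020). Its logarithmic potential is in the spirit of Karmarkar (1984). The lower bound uses smoothed staggered maxima (Guzmán and Nemirovski, 2015), exponential convexifiability (Avriel, 1972), and random rotations (Woodworth and Srebro, 2016; Carmon et al., 2020).

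## 4 Main Results

### 4.1 Upper bound

For $\kappa\ge16$, write $\mathcal T(\kappa)=\kappa^{4/5}\exp\big(C(\ln\ln\kappa)^2\big)$.

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold, and that $\kappa\ge16$ is a known number satisfying one of the following:*

*(a) $L(f(x_0)-f^*)/\varepsilon^2\le\kappa$;*

*(b) $L\|x_0-x^*\|/\varepsilon\le\kappa$ for some minimizer $x^*$.*

*Then a randomized algorithm finds an $\varepsilon$-stationary point almost surely, using at most $\mathcal T(\kappa)$ queries in expectation.*

**Corollary 1.** *Suppose that Assumptions 1–3 hold and $f(x_0)-f^*\le\Delta_0$. For $\varepsilon<\Delta_0$, a point with $f(x)-f^*\le\varepsilon$ can be found with $\mathcal T(\max\{L/\mu,16\})\lceil\log_2(\Delta_0/\varepsilon)\rceil$ queries in expectation.*

*Proof.* If the gap is at most $\delta$, apply Theorem 1(a) with accuracy $\sqrt{\mu\delta}$. By Assumption 3, the output has gap at most $\delta/2$. Repeat. □

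To describe the method, rescale so that $L=\varepsilon=1$. **The entire computation halts as soon as a query has $\|\nabla f\|\le1$.**

The inner routine approximately projects a center $z$ onto a sublevel set. Put $\varphi(x)=\|x-z\|^2/(2D)$. A pair $(v,m)$ is a *certificate for level $\ell$* if

$$\varphi(w)\ge m+\frac{\|w-v\|^2}{2D}\quad\text{whenever } f(w)\le\ell. \tag{2}$$

It remains a certificate for all lower levels.

Given parameters $\tau\le\Gamma$, call $x$ *steep* if $\|\nabla f(x)\|^2\ge\Gamma$, and *close* if $\varphi(x)-m\le\sqrt\tau$. For steep $x$, the point $x^+=x-\sqrt\Gamma\,\nabla f(x)/\|\nabla f(x)\|$ satisfies $f(x^+)\le f(x)-\Gamma/2$.

Let $P(h)$ equal $0$ for $h\le0$, $h^2/(2\tau)$ on $[0,\tau]$, and $h-\tau/2$ for $h\ge\tau$. Define

$$\Lambda(x)=P(f(x)-\ell)+\tau\ln\frac{\varphi(x)-m}{\sqrt\tau}.$$

---

**Algorithm 1** Project$(\hat x,\ell,\tau,\Gamma)$

The parameters $z,D,b,\bar m$ and the certificate $(v,m)$ persist between calls within a stage of Algorithm 2. Start from $x=\hat x$ and repeat:

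1. If $x$ is steep or close, return it.
2. By Lemma 1, find $y\in[x,v]$ with $\Lambda(y)\le\Lambda(x)$ that is close or satisfies $\langle\nabla\Lambda(y),v-y\rangle\ge-1$. If $y$ is steep or close, return it.
3. Put $G=\nabla\Lambda(y)$, $\alpha=b/(\varphi(y)-m)$ and $m'=m+\frac b2-\frac{Db^2\|G\|^2}{2\tau^2}$. Set $x\leftarrow y-\frac{\tau}{5\Gamma}G$. If $m'>m$, set $v\leftarrow(1-\alpha)v+\alpha y-\frac{bD}\tau G$ and $m\leftarrow m'$. If $m>\bar m$, *abort*.

---

The outer routine lowers $f$ by $\Delta\ge2$ unless the computation halts first. Below, $\Delta_*$ is a large absolute constant, $H=\lceil10\ln\Delta\rceil$ and $r=\Delta^{3/5}$.

---

**Algorithm 2** Descend$(p,\Delta)$

If $\Delta<\Delta_*$, return the result of $\lceil2\Delta\rceil$ Normalized GD steps of length 1 from $p$. Otherwise repeat the following trial until it returns.

**Stage 1 (choose a cut).** Put $p_0=p$ and $K=\lceil64\Delta^2/r^2\rceil$. For $k<K$, set $n_k=\nabla f(p_k)/\|\nabla f(p_k)\|$ and $p_{k+1}=p_k-rn_k$. Let $\hat x$ be the best of $p_0,\dots,p_{K-1}$, and let $\ell=f(\hat x)$. Draw $k$ uniformly from $\{0,\dots,K-1\}$.

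**Stage 2 (follow the cut).** Set $D=\Delta^2/r$, $z=p_k+Dn_k$, $(v,m)=(p_k,D/2)$, $\bar m=D/2+100r$ and $b=\Delta^{-1/5}$. Run Cross$(\Delta^2)$ and return $\hat x$. On an abort, go to Stage 3 instead.

The procedure Cross$(\tau)$ computes $y=\text{Project}(\hat x,\ell,\tau,4H\tau)$ and then acts as follows.

- If $y$ is steep, set $\hat x\leftarrow y^+$ and $\ell\leftarrow\ell-\tau$.
- Otherwise the call is a *failure at scale $\tau$*. If $\tau>\Delta^{2/3}$, run Cross$(\tau/2)$ twice. If $\tau\le\Delta^{2/3}$, set $\hat x\leftarrow\text{Descend}(\hat x,\tau)$ and $\ell\leftarrow\ell-\tau$.

**Stage 3 (look for a flat point).** If $f(\hat x)\le f(p)-\Delta$, return $\hat x$. Otherwise set $z=p$, $D=16\Delta$, $(v,m)=(p,0)$, $\bar m=\Delta$, $b=\Delta^{1/5}$ and $\tau=\Delta^{4/5}$.

For $\ell=f(p),f(p)-\tau,\dots$, as long as $\ell\ge f(\hat x)$ and no abort occurs, compute $y_\ell=\text{Project}(\hat x,\ell,\tau,4H\Delta)$. If some $y_\ell$ is steep, return $y_\ell^+$.

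Among $p$ and the points $y_\ell$ within distance $8\Delta$ of $p$, take the one with the smallest $f+\varphi$. From it, make $\lceil16(H+2)\tau\rceil+1$ Normalized GD steps of length $1/4$ on $f+\varphi$, with the convention $0/\|0\|=0$.

---

*Key proof highlights.* Unless Normalized GD has already succeeded, most of its cuts pass within $\mathcal O(r)$ of the target. Fix the normal of such a cut. As the level decreases, the supporting hyperplane with this normal can move by only $\mathcal O(r)$ in total.

Where the hyperplane moves slowly, the level sets are tightly packed, so the gradient near the contact point is large and one step crosses many levels. A band of $\tau$ levels where this fails moves the hyperplane by about $\sqrt\tau$. There are therefore about $r/\sqrt\tau$ such bands, and we cross them recursively. Up to logarithms, the cost $N(\Delta)$ satisfies

$$N(\Delta)\le\frac{\Delta^2}{r^2}+\frac{\Delta\sqrt r}{\tau^{3/4}}+\frac r{\sqrt\tau}N(\tau).$$

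The choice $r=\Delta^{3/5}$, $\tau=\Delta^{2/3}$ balances the three terms. Appendix B gives the proof.

### 4.2 Negative results

**Theorem 2.** *There are absolute constants $C,\kappa_0$ with the following property. Let $L,\varepsilon>0$ and $\kappa\ge\kappa_0$. For every randomized algorithm there is a function $f$, in dimension at most $\kappa^{C}$, that satisfies Assumptions 1 and 2 and both conditions (a) and (b) of Theorem 1, and on which the following holds with probability at least $3/4$: none of the first $\kappa^{4/5}/(\ln\kappa)^C$ queries is $\varepsilon$-stationary.*

**Theorem 3.** *Let $\kappa=L/\mu\ge\kappa_0$. For every randomized algorithm there is a function $f$, in dimension at most $\kappa^C$, that satisfies Assumptions 1–3, and on which the following holds with probability at least $3/4$: each of the first $\kappa^{4/5}/(\ln\kappa)^C$ queries $x$ has $f(x)-f^*>\frac12(f(x_0)-f^*)$.*

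*Key proof highlights.* Sums of quasi-convex functions need not be quasi-convex, so we construct the sublevel sets directly. There are $T^{4/5}$ hidden coordinates. They become relevant one at a time, at levels forming a Cantor-like subset of $[0,T]$. Convex constraints on blocks of coordinates keep the gradient away from zero.

The difficulty is that a smoothed corner between a slowly moving constraint and a rapidly decelerating one can lose convexity. We add terms that cut off such corners at every scale. The total size of these terms fits the available room at the exponent $4/5$. Appendix C gives the proof.

**Table 1.** Query complexity with an exact oracle in unrestricted dimension. Logarithmic factors are omitted.

| Smooth class | $\varepsilon$-stationary point, $\kappa=L\Delta_0/\varepsilon^2$ | Halving the gap under PL, $\kappa=L/\mu$ |
|---|---|---|
| Convex | $\kappa^{1/2}$ | $\kappa^{1/2}$ |
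| **Quasi-convex (this paper, randomized)** | $\kappa^{4/5\pm o(1)}$ | $\kappa^{4/5\pm o(1)}$ |
| General | $\kappa$ | $\kappa$ |

## 5 Conclusion

Convex sublevel sets alone permit a polynomial acceleration in finding stationary points, but not Nesterov's rate. For randomized methods with an exact oracle, the exponent is $4/5$.

Three questions remain open. Our upper bound uses randomness to select a cut, and we do not know the deterministic exponent. The two bounds differ by a factor $\exp(\mathcal O((\ln\ln\kappa)^2))$. Finally, we do not treat stochastic gradients, including the heavy-tailed model of Chezhegov and Gorbunov (2026).

## A Auxiliary facts and results

**Lemma 1 (Line search).** *Let $h:[0,\bar\theta]\to\mathbb R$, with $\bar\theta\le1$, have a $\beta$-Lipschitz derivative. With $\mathcal O(\log(2+\beta))$ evaluations one finds $\theta$ such that $h(\theta)\le h(0)$ and either $\theta=\bar\theta$ or $h'(\theta)\ge-1$.*

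*Proof.* Return $\bar\theta$ if $h(\bar\theta)\le h(0)$. Otherwise bisect, keeping $\theta_1<\theta_2$ with $h(\theta_1)\le h(0)<h(\theta_2)$, until $\beta(\theta_2-\theta_1)\le1$. The derivative is positive somewhere between them, so $h'(\theta_1)\ge-1$. □

In Algorithm 1 we use $h(\theta)=\Lambda(x+\theta(v-x))$. Here $\bar\theta$ is the first parameter in $[0,1]$ that gives a close point, or $1$ if there is none.

Say that a continuous function $F$ has **property $(\mathrm P_A)$** if for every $y$ there is $s\ge1/A$ such that $\exp(F/s^2)$ is convex near $y$ and $\|g\|\le As$ for all $g\in\partial F(y)$. Precomposition with a 1-Lipschitz affine map preserves this property. Taking the maximum with a convex 2-Lipschitz function gives $(\mathrm P_{2A})$.

**Lemma 2 (Quasi-convex smoothing).** *Suppose that $F$ has $(\mathrm P_A)$ and $M\ge4A^2$. Then the problem*

$$f(x)=\min_y\Big\{F(y)+\frac M2\|x-y\|^2\Big\}$$

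*is strongly convex in $y$. Its minimizer $y$ satisfies $\nabla f(x)=M(x-y)\in\partial F(y)$. The function $f$ is $3M$-smooth and quasi-convex.*

*Proof.* Take $g\in\partial F(y)$ and $y'$ near $y$. Convexity of $\exp(F/s^2)$ and the bound $\ln(1+u)\ge u-u^2$ for small $u$ give

$$F(y')\ge F(y)+\langle g,y'-y\rangle-\frac{\langle g,y'-y\rangle^2}{s^2}. \tag{3}$$

Hence $F+A^2\|\cdot\|^2$ has a local affine support at every point, so it is convex. The standard properties of the Moreau envelope of a weakly convex function follow: the inner problem is strongly convex, its minimizer is 2-Lipschitz in $x$, and the gradient formula holds. This gives smoothness.

Let $x'$ be near $x$, with minimizer $y'$ and gradient $g'$. Put $g=\nabla f(x)$ and suppose that $\langle g,x'-x\rangle=0$. Since $x=y+g/M$ and $x'=y'+g'/M$, we have $\langle g,y'-y\rangle=-\langle g,g'-g\rangle/M$. By (3),

$$f(x')-f(x)=F(y')-F(y)-\langle g,y'-y\rangle+\frac{\|g'-g\|^2}{2M}\ge\Big(\frac1{2M}-\frac{A^2}{M^2}\Big)\|g'-g\|^2\ge0.$$

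If $f$ were not quasi-convex, its maximum on some segment would exceed both endpoint values. Take the first maximizer on that segment. The derivative along the segment vanishes there, so the last display shows that nearby points of the segment are also maximizers. This is a contradiction. □

## B Upper Bound

Replacing $f(x)$ by $(L/\varepsilon^2)f(\varepsilon x/L)$, we assume that $L=\varepsilon=1$. Condition (a) then bounds the initial gap by $\kappa$, and condition (b) bounds the initial distance by $\kappa$. Statements about returned points apply when the computation has not halted.

### B.1 The projection routine

**Lemma 3.** *Suppose that $f(\hat x)\le\ell$, that (2) holds, and that*

$$2\le\tau\le\Gamma,\qquad b\le\sqrt\tau\le D,\qquad 0\le m\le\bar m\le D,\qquad H\ge2+\ln\max\{1,\varphi(\hat x)\}.$$

*Then Algorithm 1 preserves (2) and never decreases $m$. Unless it aborts, it returns a steep or close point with $f\le\ell+H\tau$. Step 3 is executed at most*

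$$1+\frac{2(\min\{m_{\rm end},\bar m\}-m_{\rm start})}b+\frac{10\,bD\Gamma H}{\tau^2} \tag{4}$$

*times.*

*Proof.* **The certificate.** In step 3 put $\delta=\varphi(y)-m>\sqrt\tau$, so that $\alpha\le1$. Let

$$\tilde G=\frac\delta\tau G=\nabla\varphi(y)+\frac\delta\tau P'(f(y)-\ell)\nabla f(y).$$

Take $w$ with $f(w)\le\ell$. Since $P'(f(y)-\ell)>0$ only if $f(y)>\ell$, inequality (1) gives

$$\varphi(w)\ge\varphi(y)+\langle\tilde G,w-y\rangle+\frac{\|w-y\|^2}{2D}.$$

Combine this with (2), with weights $\alpha$ and $1-\alpha$. Put $c=(1-\alpha)v+\alpha y$, use convexity of the squared norm, and complete the square:

$$\varphi(w)\ge m+\alpha\delta+\alpha(1-\alpha)\langle\tilde G,v-y\rangle-\frac{\alpha^2D\|\tilde G\|^2}2+\frac{\|w-c+\alpha D\tilde G\|^2}{2D}.$$

Here $\alpha\delta=b$ and $\alpha\tilde G=bG/\tau$. By the line search, the inner-product term is at least $-b/\tau\ge-b/2$. So the updated pair is a certificate.

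**Descent.** We have $\|\nabla\varphi(y)\|^2=2(m+\delta)/D\le2+2\delta/D$. Therefore $\tau\|\nabla\varphi(y)\|/\delta\le2\sqrt\tau$. Since $y$ is not steep,

$$\|G\|\le3\sqrt\Gamma. \tag{5}$$

The step $e=-\tau G/(5\Gamma)$ thus has $\|e\|\le\sqrt\Gamma$ and

$$|f(y+e)-f(y)|\le\tfrac32\sqrt\Gamma\|e\|\le\tau.$$

Suppose that $y+e$ is not close. Using $0\le P'\le1$, $P''\le1/\tau$, concavity of the logarithm and $\tau/(\delta D)\le1$, we obtain

$$\Lambda(y+e)\le\Lambda(y)+\langle G,e\rangle+\Big(1+\frac{9\Gamma}{8\tau}\Big)\|e\|^2\le\Lambda(y)-\frac{\tau\|G\|^2}{10\Gamma}.$$

Neither the line search nor an increase of $m$ raises $\Lambda$.

If $\hat x$ is not returned at once, then initially $\Lambda\le(H-2)\tau$. At every line-search output, $\Lambda(y)\ge P(f(y)-\ell)\ge\max\{0,f(y)-\ell-\tau/2\}$. Hence the returned point has $f\le\ell+H\tau$. Also, $\sum\|G\|^2\le10\Gamma H$ over all executions of step 3 but the last. Each execution raises $m$ by at least $b/2-Db^2\|G\|^2/(2\tau^2)$. Summing gives (4). □

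### B.2 One trial

**Lemma 4.** *Descend$(p,\Delta)$ stays within distance $\Delta^4$ of $p$, and any point it returns has $f\le f(p)-\Delta$. For $\Delta\ge\Delta_*$, a trial makes $\mathcal O(H\Delta^{4/15})$ recursive calls, each with parameter at most $\Delta^{2/3}$, and $\mathcal O(H^4\Delta^{4/5})$ other queries. It returns or halts with probability at least $1/2$.*

*Proof.* We use induction on the recursion depth. If $\Delta<\Delta_*$, each step lowers $f$ by at least $1/2$, and the claims hold. Let $\Delta\ge\Delta_*$.

**Part 1: cost.** First consider the trial up to the first time that a point, including $v$, leaves the ball of radius $\Delta^4$ around $p$. Until then, the numerical hypotheses of Lemma 3 hold. The constant $\beta$ in each line search is polynomial in $\Delta$, so a line search costs $\mathcal O(H)$ queries.

In Stage 2,

$$\varphi(w)=\frac D2+\langle n_k,p_k-w\rangle+\frac{\|w-p_k\|^2}{2D}. \tag{6}$$

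By (1) and $\ell\le f(p_k)$, the initial pair is a certificate. A steep output has $f(y^+)\le\ell+H\tau-2H\tau\le\ell-\tau$. Consequently, every completed Cross$(\tau)$ lowers $\ell$ by $\tau$ and preserves $f(\hat x)\le\ell$.

We claim that a failure at scale $\tau$ and level $\ell$ implies the existence of $y'$ with

$$f(y')\le\ell+2H\tau,\qquad\varphi(y')\le m-\sqrt\tau. \tag{7}$$

The output $y$ is close and not steep. If $\varphi(y)\le m-\sqrt\tau$, take $y'=y$. Otherwise $\|y-z\|\ge3D/4$, because $m\ge D/2$ and $\sqrt\tau\le\Delta\le D/100$. Move $y$ toward $z$ by $4\sqrt\tau$. This lowers $\varphi$ by at least $2\sqrt\tau$ and raises $f$ by at most $8\sqrt H\tau+8\tau\le H\tau$. This proves (7).

Fix a scale $\tau$. Let $\ell_i$ and $m_i$ be the level and the final value of $m$ at its $i$-th failure. Then $\ell_{i+1}\le\ell_i-\tau$. The point (7) for failure $i+2H$ therefore has $f(y')\le\ell_i$, and certificate $i$ gives

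$$m_i\le\varphi(y')\le m_{i+2H}-\sqrt\tau.$$

All $m_i$ lie in an interval of length $100r$. So there are at most $2H(100r/\sqrt\tau+1)$ failures at scale $\tau$.

The scales are dyadic and exceed $\Delta^{2/3}/2$. Summing over them, Stage 2 makes $\mathcal O(H\Delta^{4/15})$ calls to Project and Descend. The middle terms of (4) telescope, so the number of inner iterations is

$$\mathcal O\big(r/b+H\Delta^{4/15}\cdot H^2\Delta^{8/15}\big)=\mathcal O(H^3\Delta^{4/5}).$$

In Stage 3, the initial certificate is an identity, and there are at most $\Delta^{1/5}+1$ calls. By (4), they use

$$\mathcal O\big(\Delta/b+\Delta^{1/5}\cdot H^2\Delta^{3/5}\big)=\mathcal O(H^2\Delta^{4/5})$$

iterations. A steep output gives $f(y_\ell^+)\le f(p)+H\tau-2H\Delta\le f(p)-\Delta$. The two runs of Normalized GD cost $\mathcal O(H\Delta^{4/5})$ queries.

For large $\Delta_*$, there are thus fewer than $\Delta$ steps and recursive calls in total. By (5), each step increases the largest distance from $p$ by at most $\Delta^2$. By induction, each recursive call increases it by at most $\Delta^{8/3}$. So the ball of radius $\Delta^4$ is never left.

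**Part 2: success.** Let $y^*$ minimize $f$ on the ball $\mathcal B$ of radius $8\Delta$ around $p$. We first show that, with probability at least $1/2$, an abort in Stage 2 implies $f(\hat x)\le f(y^*)$.

This is immediate if some $f(p_k)\le f(y^*)$. Otherwise all margins $\nu_k=\langle n_k,p_k-y^*\rangle$ are nonnegative by (1), and

$$\|p_{k+1}-y^*\|^2=\|p_k-y^*\|^2-2r\nu_k+r^2.$$

Hence $\sum_{k<K}\nu_k\le Kr$, and $\|p_k-y^*\|^2\le128\Delta^2$ for $k<K$. With probability at least $1/2$, the chosen $k$ has $\nu_k\le2r$. Then (6) gives $\varphi(y^*)\le D/2+66r<\bar m$. An abort means $m>\varphi(y^*)$, so (2) forces $f(y^*)>\ell\ge f(\hat x)$.

It remains to show that Stage 3 returns or halts when $f(p)-\Delta<f(\hat x)\le f(y^*)$. In this case, every $x\in\mathcal B$ with $(f+\varphi)(x)\le f(p)$ has $\varphi(x)<\Delta$, and hence $\|x-p\|<6\Delta$.

Let $w$ minimize $f+\varphi$ on $\mathcal B$. Then $\varphi(w)<\bar m$, so no abort occurs at levels $\ell\ge f(w)$. Some level $\ell$ of the sweep lies in $[f(w),f(w)+\tau]$. If no output is steep, then

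$$f(y_\ell)\le f(w)+(H+1)\tau,\qquad\varphi(y_\ell)\le\varphi(w)+\sqrt\tau<2\Delta.$$

So $y_\ell\in\mathcal B$, and the final run starts within $(H+2)\tau$ of $\min_{\mathcal B}(f+\varphi)$, at a value at most $f(p)$.

On $\mathcal B$ we have $\|\nabla\varphi\|\le1/2$. Unless the computation halts, $\|\nabla(f+\varphi)\|>1/2$ at each iterate. Since $f+\varphi$ is 2-smooth, each step lowers it by at least $1/16$, and the iterates remain in $\mathcal B$. This cannot continue for the prescribed number of steps, so the computation halts. □

### B.3 Proof of Theorem 1

Let $N(\Delta)$ be the worst-case expected cost of Descend with parameter at most $\Delta$. The expected number of trials is at most 2, so Lemma 4 gives

$$N(\Delta)\le CH^4\Delta^{4/5}+CH\Delta^{4/15}N(\Delta^{2/3}).$$

Since $\frac4{15}+\frac23\cdot\frac45=\frac45$, the ratio $u(\Delta)=N(\Delta)/\Delta^{4/5}$ satisfies $u(\Delta)\le CH^4+CH\,u(\Delta^{2/3})$. The recursion has depth $\mathcal O(\ln\ln\Delta)$. Therefore $u(\Delta)\le\exp(C(\ln\ln\Delta)^2)$ for $\Delta\ge16$.

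Under (a), Descend$(x_0,\kappa+1)$ cannot return, so it halts at a stationary point.

Under (b), take $\Delta=\max\{\kappa,\Delta_*\}$ and repeat only Stages 1 and 2 from $p=x_0$. The gap is at most $\Delta^2/2$, so Cross$(\Delta^2)$ cannot finish. In Part 2 above, $y^*$ is now a global minimizer. If Stage 1 attains its value, the computation halts. Otherwise, with probability at least $1/2$, an abort would imply $f(\hat x)<f^*$, which is impossible. So each repetition halts with probability at least $1/2$, and the same cost bound applies. □

## C Negative Results and Lower Bounds

### C.1 The construction

Fix a large integer $J$ and put

$$Q=J^2,\qquad n=Q^{8J},\qquad T=Q^{10J}.$$

Then $n=T^{4/5}$ and $e^{Q/2}\ge T$. **In this appendix, $X\lesssim Y$ means $X\le Q^CY$ with an absolute exponent $C$.** In particular, $J\lesssim1$ and $\ln T\lesssim1$.

Write an index $i\in\{0,\dots,n-1\}$ in base $Q^8$ as $i=\sum_je_jQ^{8j}$, and put $t_i=\sum_je_jQ^{10j}$. Note that $t_{i+1}\ge t_i+1$.

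A *block of rank* $j\in\{0,\dots,J\}$ consists of all indices with given digits $e_j,e_{j+1},\dots$. For such a block $B$, put $q_B=Q^j$ and $\tau_B=q_B^{10}$, so that $|B|=q_B^8$. Let $i_B$ be its first index, and put $t_B=t_{i_B}$ and $a_B=(t-t_B)/\tau_B$. We use two facts.

- **(T1)** Blocks of equal rank have distinct $t_B$, all multiples of $\tau_B$. For $i\in B$, we have $0\le t_i-t_B\le\tau_B/Q^2$.
- **(T2)** An interval of length $X\ge q^{10}$ contains $\lesssim X^{4/5}/q^8$ of the numbers $t_B$ with $q_B=q$.

For (T2), take the least $j$ with $Q^{10j}\ge X$. The interval meets at most two cells $[lQ^{10j},(l+1)Q^{10j})$, and each contains at most $Q^{8j}/q^8$ such numbers.

Let $\chi(a)=1-e^{-a}$ for $a\le0$ and $\chi(a)=a/(1+a)$ for $a\ge0$. For $(x,t)\in\mathbb R^n\times\mathbb R$ and every block $B$, define

$$c_B=4q_B^6\,\chi(a_B-1),\qquad d_B=\big\|\big((c_B-x_i)_+\big)_{i\in B}\big\|.$$

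For every block $E$ of rank at least 1, define

$$h_E=10q_E^9\,\chi(a_E+\tfrac12),\qquad Z_E=\min_{i\in E}\big(x_i+q_E(i-i_E)\big),\qquad w_E=q_E^{-4}(h_E-Z_E)_+.$$

Call $E$ *on* if $h_E\ge Z_E$, and *strictly on* if $h_E>Z_E$. Let $\mathcal E(B)$ be the set of blocks $E$ with $Q\le q_E\le q_B$ and $|t_E-t_B|\le Q^{13}\tau_B$.

A pair $(x,t)$ is *feasible* if $t\le T$ and

$$\big\|\big((-1-x_i)_+\big)_{i\le j}\big\|\le\max\{t_j+3-t,\,1\}\quad\text{for all indices } j, \tag{8}$$

$$d_B+\eta\sum_{E\in\mathcal E(B)}w_E\le q_B^6\quad\text{for all blocks } B. \tag{9}$$

The weight $\eta>0$ is fixed below. A pair is *admissible* if it satisfies these conditions with $\eta=0$. Each constraint becomes easier when $t$ decreases or a coordinate of $x$ increases.

**Lemma 5.** *Every admissible pair has the following properties.*

*(a) $x_i\ge-4-(t_i-t)_+$. If $t-t_i\ge3/2$, then $x_i\ge\max\{1/3,\ Q^{-7}(t-t_i)^{3/5}\}$.*

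*(b) If $d_B>0$, then $-Q\le a_B\le Q^{12}$. If $E$ is on, then $a_E\ge-Q$ and $|h_E|,|Z_E|\lesssim q_E^{10}$. For each $q$, there are $\lesssim q^4$ blocks $E$ with $q_E=q$ that are on.*

*(c) $\sum_{E\in\mathcal E(B)}w_E\lesssim q_B^6$ for every $B$.*

*Proof.* (a) The first bound follows from (8). Constraint (9) gives $x_i\ge c_B-q_B^6$ for $i\in B$. For $B=\{i\}$ and $t-t_i\ge3/2$, this is at least $1/3$, which proves the claim if $t-t_i\le2$. Otherwise take the largest $B\ni i$ with $2\tau_B\le t-t_i$. Then $x_i\ge q_B^6$ and $t-t_i<2Q^{10}\tau_B$, and the claim follows.

(b) Suppose that $a_B=-a<-Q$. By (a) and (T1), all coordinates in $B$ are at least $-4-(a+1)T$. Since $e^a\ge Te^{a/2}$, both $c_B$ and $h_B$ are below this number. So $d_B=0$ and $B$ is not on.

If $d_B>0$, some $i\in B$ has $x_i<4q_B^6$. Then (a) gives $t-t_i\le(4Q^7)^{5/3}\tau_B$, so $a_B\le Q^{12}$.

If $E$ is on, then $-4-(Q+1)\tau_E\le Z_E\le h_E<10q_E^9$. Some $i\in E$ has $x_i<10q_E^9$, so (a) gives $t-t_E\lesssim q_E^{15}$. The count now follows from (T2).

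(c) Fix $q\le q_B$ and consider the blocks $E\in\mathcal E(B)$ with $q_E=q$ that are on. Only $\lesssim1$ of them have $a_E\le3$, and each of those has $w_E\lesssim q^6$.

For the others, $Z_E\ge0$ by (a), so $w_E\le10q^5$. By (T2) and (b), their number is $\lesssim\min\{q_B^8/q^8,\,q^4\}$. Their total is therefore

$$\lesssim\min\{q_B^8q^{-3},\,q^9\}\le(q_B^8q^{-3})^{3/4}(q^9)^{1/4}=q_B^6.$$

Sum over the ranks. □

By (c), we can fix $\eta=Q^{-C}$ so that

$$\eta\sum_{E\in\mathcal E(B)}w_E\le q_B^6/2\quad\text{at every admissible pair.} \tag{10}$$

Every $x$ is feasible for sufficiently negative $t$. Define

$$F_0(x)=-\max\{t:(x,t)\text{ is feasible}\}.$$

This function is non-increasing in each $x_i$, and it does not depend on $x_i$ once $x_i\ge T$. By (10), an admissible pair with all $d_B=0$ is feasible. Hence

$$F_0(0)\le0,\qquad\min F_0=-T=F_0(4Q^{6J}\mathbf 1),\qquad\|4Q^{6J}\mathbf 1\|=4T. \tag{11}$$

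### C.2 Local structure

Fix $y\in\mathbb R^n$, put $t=-F_0(y)$, and define

$$\sigma=1+\min_i\big(|t-t_i|^{1/2}+(y_i)_+^{5/9}\big).$$

Consider the constraints that are active at $(y,t)$.

- An active constraint (8) has $t<t_j+3/2$, by Lemma 5(a). Its right side is then locally affine, and its left side is locally smooth.
- An active constraint (9) has $d_B\ge q_B^6/2$, by (10), so $d_B$ is locally $C^1$. Locally, the constraint is a maximum of finitely many $C^1$ functions. Each is obtained by keeping all strictly on blocks of $\mathcal E(B)$ and some of its other on blocks, and choosing a minimizing index in each kept $Z_E$.

Thus feasibility near $(y,t)$ is described by finitely many $C^1$ inequalities $G\le0$ with $G(y,t)=0$ and $\partial_tG>0$. We call these functions *pieces*. By the implicit function theorem, $F_0$ is locally a maximum of $C^1$ functions, and

$$\partial F_0(y)=\operatorname{conv}\{\nabla_xG/\partial_tG:\ G\text{ is a piece}\}. \tag{12}$$

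**Lemma 6.** *(a) Every piece has $\|\nabla_xG\|\lesssim1$ and $1/\sigma\lesssim\partial_tG\lesssim1$.*

*(b) Every $g\in\partial F_0(y)$ satisfies $g\le0$, $\|g\|\lesssim\sigma$ and $\langle g,y\rangle\ge-T^2$. If $t<T$, then $\|g\|\gtrsim1$.*

*(c) $F_0$ has $(\mathrm P_A)$ for some $A\lesssim1$.*

*(d) If $F_0(y)>QT$, then only constraints (8) are active, $F_0$ is convex near $y$, and $F_0(y)\le\|y\|$.*

*Proof.* (a) The claim is clear for (8) and for $t\le T$. Consider a piece of (9).

For an on block $E$, Lemma 5(b) and $\chi'\le1+|\chi|$ give $h_E'\lesssim1$. So $E$ contributes $\lesssim q_E^{-4}$ to both $\|\nabla_xG\|$ and $\partial_tG$. By Lemma 5(b), these contributions sum to $\lesssim1$.

The vector $v=-\nabla_xd_B$ is nonnegative and has norm 1, and $\partial_td_B=c_B'\|v\|_1$. If $c_B\ge-4q_B^6$, then $c_B'\le8q_B^{-4}$ and $\|v\|_1\le q_B^4$. Otherwise $c_B'\le2|c_B|/\tau_B$, and every $i$ in the support of $v$ has $-1-y_i\ge|c_B|/2$. Constraint (8) at the last index of $B$, together with $a_B\ge-Q$, then gives $\|v\|_1\lesssim\tau_B/|c_B|$. In both cases $\partial_td_B\lesssim1$.

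For the lower bound, $a_B\le Q^{12}$ gives

$$\partial_tG\ge c_B'\gtrsim q_B^{-4}. \tag{13}$$

Let $i$ attain the minimum in $\sigma$, and let $q$ be the least power of $Q$ with $q^5\ge4\sigma$. If $q_B<q$, then (13) suffices. Otherwise let $E\ni i$ be the block with $q_E=q$. We have $|t-t_i|\le\tau_E/16$ and $y_i\le q^9/2$. Hence $|a_E|\le1/4$ and $h_E\ge2q^9>Z_E$. By Lemma 5(b), $E\in\mathcal E(B)$. So $E$ occurs in every piece of this constraint, and $\partial_tG\ge\eta q^{-4}h_E'\gtrsim q^{-5}\gtrsim1/\sigma$.

(b) The first two claims follow from (12) and (a). By (13), $\|g\|_1\le\sqrt n\|g\|\lesssim Q^{8J}$, so $\|g\|_1\le T$. Also, $g_i\ne0$ only if $y_i\le T$. This gives the third claim.

Now let $t<T$. Group the pieces of (9) by their block $B$. Group the active constraints (8) by the dyadic range of $t_j+3-t$. By Lemma 5(b), there are $\lesssim1$ groups.

Each group has a unit vector $v\ge0$ such that $\langle-\nabla_xG,v\rangle\ge1/2$ for all its pieces. For (9), take $v=-\nabla_xd_B$. For (8), the vectors $-\nabla_xG$ are normalized prefixes of a single vector, and the prefix norms in a group differ by at most a factor of 2; take any one of them.

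In a convex combination (12), some group has weight $\gtrsim1$. Since all $\nabla_xG\le0$ and $\partial_tG\lesssim1$, we get $\langle-g,v\rangle\gtrsim1$.

(c) Let $E$ be an on block, or a block whose constraint (9) is active. Some $i\in E$ has $y_i\le10q_E^9$, and $a_E\ge-Q$. Therefore

$$\sigma^2\lesssim\tau_E+(t-t_E)_+.$$

Direct differentiation shows that $(\ln c_E')'$ and $(\ln h_E')'$ are at least $-4/(\tau_E+(t-t_E)_+)$ almost everywhere. So we can choose $s\gtrsim\sigma$ such that, for all these blocks, $c_E'e^{t/s^2}$ and $h_E'e^{t/s^2}$ are non-decreasing near the current $t$. Equivalently, $c_E$ and $h_E$ are locally convex functions of $\omega=e^{-t/s^2}$. So is $t$ itself.

Every active constraint is therefore locally jointly convex in $(x,\omega)$. In these variables the feasible set is the epigraph of $\exp(F_0/s^2)$, so this function is convex near $y$. Since $\|g\|\lesssim\sigma\lesssim s$ and $\sigma\ge1$, property $(\mathrm P_A)$ follows.

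(d) If $t<-QT$, then all $a_B<-Q$, so no constraint (9) is active. Near $y$ we have $F_0(x)=\max_j\{\|((-1-x_i)_+)_{i\le j}\|-t_j-3\}$, which gives both claims. □

### C.3 The smooth hard function

Let $U\in\mathbb R^{d\times n}$ have orthonormal columns $u_0,\dots,u_{n-1}$. For a vector $x\in\mathbb R^d$, write $x_i=\langle u_i,x\rangle$. Put $\rho=T^4$ and

$$W(x)=\max\{F_0(U^\top x),\ 2\|x\|-2\rho\},\qquad\Phi(u)=u+\frac{(u-2QT)_+^2}T,\qquad F=\Phi\circ W.$$

Define $F^k\le F$ in the same way, after replacing the coordinates $i>k$ of $U^\top x$ by $T$. The function $F^k$ depends on $U$ only through $u_0,\dots,u_k$.

Where $W<2QT$, we have $F=W$ locally. Where $W>QT$, the function $F$ is locally convex by Lemma 6(d), so any large $s$ works in the definition of $(\mathrm P_{2A})$. Thus $F$ has $(\mathrm P_{2A})$, and so does every $F^k$.

Let $f$ and $f^k$ be their envelopes from Lemma 2, with $M=Q^{C_1}$. The absolute exponent $C_1$ is chosen large relative to all exponents in Lemmas 5 and 6.

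**Lemma 7.** *The function $f$ is quasi-convex and $3M$-smooth. It has $f(0)\le0$, $f^*=-T$, and a minimizer of norm $4T$. Moreover:*

*(a) If the minimizer $y$ defining $f(x)$ has $W(y)>-T$, then $\|\nabla f(x)\|\gtrsim1$.*

*(b) $f(x)-f^*\lesssim T\|\nabla f(x)\|^2$ for all $x$.*

*(c) On $\{\|x\|>8\rho\}$, the functions $f$ and $f^k$ coincide for all $k$, and $f\ge0$ and $\|\nabla f\|\ge2$.*

*Proof.* The first assertions follow from Lemma 2 and (11).

(a) A subgradient of $W$ at $y$ has the form $(1-\lambda)Ug+2\lambda y/\|y\|$ with $g\in\partial F_0(U^\top y)$. If only one term of $W$ is active, its norm is $\gtrsim1$. If both are active, then $\|y\|\ge\rho/2$, and Lemma 6(b) bounds its squared norm below by

$$(1-\lambda)^2\|g\|^2+4\lambda^2-8/T^2\gtrsim1.$$

Hence $\|\nabla f(x)\|\gtrsim\Phi'(W(y))\ge1$.

(b) We have $f(x)-f^*=\Phi(W(y))+T+\|\nabla f(x)\|^2/(2M)$. If $W(y)=-T$, the claim is clear. Otherwise combine $\Phi(u)+T\lesssim T\Phi'(u)^2$ with the bound just proved.

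(c) By Lemma 6(d), $F$ and $F^k$ equal $\Phi(2\|y\|-2\rho)$ for $\|y\|\ge3\rho$. If $\|x\|>8\rho$, the proximal point of this radial function has norm at least $\|x\|/2$. It is then a local minimizer of the strongly convex problems defining $f(x)$ and $f^k(x)$, hence their global minimizer. □

The next lemma shows that a query reveals at most one new column of $U$.

**Lemma 8.** *Suppose that $k<n$ and $|x_i|\le1/20$ for all $i\ge k$. Then $f$ and $f^k$ have the same value and gradient at $x$. Also, $\|\nabla f(x)\|\gtrsim1$ and $f(x)>-T/2$.*

*Proof.* Let $g=\nabla f(x)$, $y=x-g/M$ and $t=-F_0(U^\top y)$. We prove that

$$t<t_k+3/2\qquad\text{and}\qquad F=F^k\text{ near }y. \tag{14}$$

The second statement makes $y$ the proximal point for $F^k$ as well. The first gives $f(x)\ge W(y)>-T/2$ by (T1), and Lemma 7(a) then applies.

For some $\beta\ge0$, each $g_i$ equals $\beta y_i$ plus a nonpositive number. Hence $y_i\ge-1/20$ for all $i\ge k$.

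Two cases are immediate.

- If $F_0$ is inactive in $W(y)$, then $y=x/(1+\beta/M)$. So $y_k<1/3$, and Lemma 5(a) gives the first statement. The second follows because the radial term defines both $F$ and $F^k$ near $y$.
- If $t<-QT$, only constraints (8) are active, and they ignore coordinates larger than $-1$.

In the remaining case, $\Phi'(W(y))=1$. So $g$ is a convex combination of a vector in $U\partial F_0(U^\top y)$ and a vector of norm 2. Put $\theta=1+|t-t_k|$. In the following steps, the exponents $C$ do not depend on $C_1$.

**Step 1: the level.** By Lemma 6(b), $y_k\le1/20+Q^C\sigma/M$. Also $\sigma\le2+\sqrt\theta+(y_k)_+$. For large $C_1$, these give

$$\sigma\le8\sqrt\theta,\qquad y_k\le\frac1{20}+\frac{Q^C\sqrt\theta}M.$$

If $t-t_k\ge3/2$, the last bound contradicts Lemma 5(a). Thus $t<t_k+3/2$.

**Step 2: the relevant blocks.** By (T1) and Step 1, the following hold.

(i) If $B\ne\{k\}$ contains an index $i\ge k$, then $a_B\le1/2$, so $c_B<-2$.

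(ii) If $E$ has rank at least 1 and $i_E>k$, then $a_E\le-3/4$, so $h_E<-2$.

(iii) If $E\ni k$ has rank at least 1 and $h_E\ge-1$, then $a_E\ge-3/4$, so $\theta\le\tau_E$.

**Step 3: the displacement of coordinate $k$.** By (i), a piece can depend on coordinate $k$ in only two ways.

The first is through $d_{\{k\}}$. This requires $c_{\{k\}}\ge-1/20$, so $\theta\le3$, and the contribution to $|g_k|$ is $\lesssim\sigma\lesssim1$.

The second is through an on block $E\ni k$ whose minimum is attained at $k$. Then $h_E\ge-1/20$, so (iii) gives $q_E^{-4}\le\theta^{-2/5}$. By Lemma 6(a), the contribution is $\lesssim\theta^{-2/5}\sigma\lesssim\theta^{1/10}$.

At most $J$ such blocks contain $k$. For large $C_1$, it follows that $y_k\le\theta^{1/10}/2$.

**Step 4: later coordinates have no effect.** We show that near $(U^\top y,t)$, no constraint changes when the coordinates $i>k$ are increased. For (8) this is clear. For $d_B$ it follows from (i), and for $w_E$ with $i_E>k$ it follows from (ii).

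It remains to consider $E\ni k$ and $i\in E$ with $i>k$. If $h_E\le0$, then $y_i+q_E(i-i_E)>0\ge h_E$, so index $i$ does not contribute to $w_E$. If $h_E>0$, then (iii) and Step 3 give

$$y_k\le q_E/2<y_i+q_E(i-k),$$

so $i$ does not attain the minimum in $Z_E$.

All these inequalities are strict, so they persist in a neighborhood. This proves (14). □

### C.4 Proofs of Theorems 2 and 3

By translation, assume that $x_0=0$. Take $d=T^{11}$, and draw $U$ uniformly among matrices with orthonormal columns.

Consider a simulated run in which query $x^k$, for $k=0,\dots,n-1$, is answered by $f^k$. Then $x^k$ depends only on $u_0,\dots,u_{k-1}$ and the algorithm's random seed. Given these, each $u_i$ with $i\ge k$ is uniform on the unit sphere of a subspace of dimension $d-k$. By Chebyshev's inequality and a union bound,

$$\mathbb P\Big\{\exists\,k\le i<n:\ \|x^k\|\le8\rho,\ |\langle u_i,x^k\rangle|>\tfrac1{20}\Big\}\le\frac{400\cdot64\,\rho^2n^2}{d-n}\le\frac14.$$

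Outside this event, Lemmas 7(c) and 8 show by induction that the simulated run coincides with the run on $f$. They also show that each of the first $n$ queries satisfies

$$\|\nabla f(x^k)\|\ge\gamma,\qquad f(x^k)-f^*>\frac T2\ge\frac{f(0)-f^*}2, \tag{15}$$

for some $\gamma=Q^{-C}$. Hence there is a fixed $U$ for which (15) holds with probability at least $3/4$ over the seed. The rescalings below do not depend on $U$, so this conclusion applies to the rescaled families as well.

For Theorem 2, use

$$\tilde f(x)=\frac{L}{3M\lambda^2}f(\lambda x),\qquad\lambda=\frac{L\gamma}{6M\varepsilon}.$$

This function is quasi-convex and $L$-smooth, and (15) gives $\|\nabla\tilde f\|\ge2\varepsilon$ at the first $n$ queries. By Lemma 7, both $L(\tilde f(0)-\tilde f^*)/\varepsilon^2$ and $L\|x^*\|/\varepsilon$ are at most $Q^{C_2}T$, for an absolute constant $C_2$.

For Theorem 3, use $\tilde f=Lf/(3M)$. By Lemma 7(b), after enlarging $C_2$, it satisfies Assumption 3 whenever $L/\mu\ge Q^{C_2}T$.

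In both cases, take the largest $J$ with $Q^{C_2}T\le\kappa$. Increasing $J$ by one multiplies $Q^{C_2}T$ by a factor $\lesssim1$, and $Q\le(\ln\kappa)^2$. Therefore $n=T^{4/5}\ge\kappa^{4/5}/(\ln\kappa)^C$ and $d\le\kappa^{11}$. This proves both theorems. □
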